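# BEST APPROXIMATION BY RIDGE FUNCTIONS WITH FIXED DIRECTIONS AND OPTIMAL RECOVERY FROM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

UDC 517.5

We consider the approximation of the Sobolev class $W_p^r$ in $L_q(B^d)$ by sums of ridge functions whose $n$ directions are chosen optimally for the whole class. For $q>\max\{p,2\}$ and $r>d/p$, the error is $n^{-(r-\gamma)/(d-1)}$, where $\gamma=\max\{1/p-1/q,\ d(1/p-1/2)\}$. This holds up to constants for $d=2$ and up to a power of $\log n$ for $d\ge3$. With the same precision, we find the error of optimal recovery of Sobolev functions supported in $B^d$ from $n$ Radon projections, for $p<\min\{q,2\}$ and $r>d(1-1/q)$. For functions of bounded variation in a disk, the sharp order of recovery in $L_2$ is $n^{-1/2}$.

## 1. Introduction

This paper starts from Maiorov's theorem [13] on ridge approximation and treats the case in which the error is measured in a stronger norm than the smoothness. A ridge function with direction $a\in\mathbb R^d\setminus\{0\}$ is a function $g(a\cdot x)$. Let $d\ge2$, let $B^d$ be the unit ball, and let $r$ be a natural number. For $1\le p,q\le\infty$, put

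$$W_p^r=\Big\{f:\ \|f\|_{L_p(B^d)}+\sum_{|\beta|=r}\|\partial^\beta f\|_{L_p(B^d)}\le1\Big\},\qquad e(W,V)_q=\sup_{f\in W}\inf_{v\in V}\|f-v\|_{L_q(B^d)}.$$

A finite set $A$ of directions generates the linear space

$$U(A)=\Big\{\sum_{a\in A}g_a(a\cdot x):\ g_a\in C(\mathbb R)\Big\}.$$

The union of these spaces over $|A|\le n$ is denoted by $R_n$. Our first quantity is the ridge analog of the Kolmogorov width,

$$E_n(W_p^r)_q=\inf_{|A|\le n}e\big(W_p^r,U(A)\big)_q .$$

The second is the error of optimal reconstruction in tomography. Let $\mathring W_p^r$ consist of those $f\in W_p^r$ whose extension by zero belongs to the Sobolev space on $\mathbb R^d$. Let $\mathcal R_af(t)$ be the integral of $f$ over the hyperplane $a\cdot x=t$. We put

$$T_n(\mathring W_p^r)_q=\inf_{|A|\le n}\ \inf_{\Psi}\ \sup_{f\in\mathring W_p^r}\big\|f-\Psi\big((\mathcal R_af)_{a\in A}\big)\big\|_{L_q(B^d)},$$

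where $\Psi$ is an arbitrary mapping.

For $q\le p$, the relation $e(W_p^r,R_n)_q\asymp n^{-r/(d-1)}$ was obtained in [12, 6, 13]; a gap in [13] was repaired in [5]. Konovalov, Leviatan, and Maiorov [9] found the order for $p<q=2$. In these cases, the order is attained with fixed directions, because a suitable $U(A)$ contains all polynomials of degree $\asymp n^{1/(d-1)}$. For $p<q$, polynomials give the bound

$$E_n(W_p^r)_q\le cn^{-(r-d(1/p-1/q))/(d-1)}. \tag{1}$$

With directions depending on the function, Mao, Siegel, and Xu [15] obtained the rate $n^{-r/d}$ for $p=2$, $q=\infty$, and $r-(d+1)/2\in\mathbb Z_+$.

In tomography, the $L_2$-theory is classical (Logan [11], Natterer [17]). Candès, Romberg, and Tao [3] observed that total variation minimization needs remarkably few projections. Alberti, Felisi, Santacesaria, and Trapasso [1] proved that a planar function with $m$ nonzero wavelet coefficients is recovered from $m$ random projections, up to logarithmic factors. Their work is the closest predecessor of our case $d=q=2$.

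We show that the exponent in (1) can be improved for all $q>\max\{p,2\}$ and $r>d/p$, and we find the correct exponent in both problems.

**Theorem 1.** *Let $q>\max\{p,2\}$, $r>d/p$, and $\gamma=\max\{1/p-1/q,\ d(1/p-1/2)\}$. Then, for $n\ge2$,*

$$c_1n^{-(r-\gamma)/(d-1)}\le E_n(W_p^r)_q\le c_2n^{-(r-\gamma)/(d-1)}(\log n)^{c_3}.$$

*For $d=2$, one can take $c_3=0$ and equally spaced directions.*

**Theorem 2.** *Let $p<\min\{q,2\}$, $r>d(1-1/q)$, and $\gamma^*=\max\{1/p-1/q,\ d(1/2-1/q)\}$. Then, for $n\ge2$,*

$$c_1n^{-(r-\gamma^*)/(d-1)}\le T_n(\mathring W_p^r)_q\le c_2n^{-(r-\gamma^*)/(d-1)}(\log n)^{c_3}.$$

*For $d=2$, one can take $c_3=0$ and equally spaced directions.*

For example, in the uniform approximation of $W_2^r$, polynomials lose $d/2$ derivatives, while well-chosen directions lose only half a derivative in every dimension. The term $d(1/p-1/2)$ in $\gamma$ corresponds to Kashin's order [8] for Kolmogorov widths of dimension $n^{d/(d-1)}$. The term $1/p-1/q$ is specific to ridge functions. It comes from a thin layer whose normal avoids $A$.

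In the plane, we also treat a limiting case in which the embedding is not compact. Let $\operatorname{Var}f$ be the total mass of the gradient of $f$ on $\mathbb R^2$.

**Theorem 3.** *If a compactly supported function $h\in BV(\mathbb R^2)$ has zero projections in $n$ equally spaced directions, then*

$$\|h\|_{L_2(\mathbb R^2)}\le cn^{-1/2}\operatorname{Var}h.$$

*The error of optimal recovery in $L_2$ of the class $\{f:\operatorname{supp}f\subset B^2,\ \operatorname{Var}f\le1\}$ from $n$ projections has the sharp order $n^{-1/2}$. This order is attained by minimizing the variation subject to the data.*

The upper bound in Theorem 1 also applies to $R_n$, but the lower bound concerns fixed directions only. We do not know whether the logarithms for $d\ge3$ can be removed. Smaller values of $r$ are not considered. For $q=\infty$ in Theorem 1 and $p=1$ in Theorem 2, the restrictions on $r$ are just the conditions of compact embedding.

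The proofs are based on the annihilator $U(A)^\perp$. It consists of the compactly supported real integrable functions or measures $h$ such that $\hat h(ta)=0$ for all $a\in A$ and $t\in\mathbb R$. Equivalently, $h$ is orthogonal to $U(A)$, or its projections in the directions of $A$ vanish.

In Section 2, we construct two extremal elements of $U(A)^\perp$. Section 3 contains the main step, a bilinear estimate for random directions. In Section 4, we deduce an $L_p$–$L_q$ inequality on $U(A)^\perp$. The theorems are proved in Section 5, and the known facts that we use are collected in the Appendix.

Throughout, $D=d-1$, $s=n^{1/D}$, $1/p+1/p'=1$, and $B_R=\{|x|\le R\}$. The norm $\|\cdot\|_p$ is taken over the whole space, and $\|h\|_1$ is the total variation if $h$ is a measure. Constants may depend on $d,r,p,q$ and on fixed auxiliary parameters, but not on $n$. We write $F\lesssim G$ for $F\le cG$, and $F\lessapprox G$ for $F\le c(\log n)^{c'}G$. In upper estimates, $n$ is assumed to be large.

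## 2. Two Functions Orthogonal to Ridge Functions

The construction separates the angular and radial variables, in the spirit of [13, Lemma 2].

**Lemma 1.** *For any $A$ with $|A|\le n$, there are infinitely differentiable functions $h_1,h_2\in U(A)^\perp$ supported in $B^d$ such that, for every fixed $\beta$ and $1\le p\le\infty$,*

$$\|\partial^\beta h_1\|_p\lesssim s^{|\beta|+1-1/p},\qquad \|h_1\|_2^2\asymp s, \tag{2}$$

$$\|\partial^\beta h_2\|_2\lesssim s^{|\beta|+d/2},\qquad h_2(x)\gtrsim s^d\quad\text{for } |x|\le c/s. \tag{3}$$

**Proof.** Choose $k\asymp s$ so that the space of real homogeneous polynomials of degree $k$ has dimension $m\ge2n$. We consider this space on the unit sphere with normalized measure. Let $Z$ be the reproducing kernel of the subspace of polynomials vanishing on $A$.

By rotation invariance, the kernel of the whole space equals $m$ on the diagonal. Hence $Z(\theta,\theta)\le m$, while the mean value of $Z(\theta,\theta)$ is at least $m/2$. Let $\theta_0$ maximize $Z(\theta,\theta)$, and put

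$$Q_1(\theta)=\frac{Z(\theta,\theta_0)^2}{Z(\theta_0,\theta_0)^2},\qquad Q_2(\theta)=\frac{Z(\theta,\theta)}m .$$

These are homogeneous polynomials of degree $2k$. They vanish on $A$ and take values in $[0,1]$ on the sphere. We have $\int Q_1=1/Z(\theta_0,\theta_0)$, and Bernstein's inequality gives $Q_1\ge1/2$ on a cap of radius $c/k$. Therefore,

$$\int Q_1\asymp\int Q_1^2\asymp s^{-D},\qquad \int Q_2\asymp\int Q_2^2\asymp1. \tag{4}$$

Let $V_k$ be the de la Vallée Poussin kernel reproducing trigonometric polynomials of degree $k$. Let $\mu$ be the image of the measure $V_k(t)\,dt$ on $[-\pi,\pi]$ under the map $t\mapsto\frac14\sin t$. Then $\mu$ is even, $\|\mu\|_1\le3$, and $\int P\,d\mu=P(0)$ for algebraic polynomials of degree at most $k$.

Take a smooth even function $\zeta\ge0$ supported in $[-1/4,1/4]$ with $\zeta(0)=1$, and put $g=(\delta_0-\mu)*N\zeta(N\,\cdot)$, where $N\ge2$. Since $|V_k|\lesssim k$, we have $g(0)\ge N-ck$. Fix $N\asymp s$ such that $g(0)\ge N/2$.

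The function $\hat g(\rho)=(1-\hat\mu(\rho))\hat\zeta(\rho/N)$ is real and even, and has a zero of order greater than $k$ at the origin. Moreover, $|\hat g(\rho)|\le4|\hat\zeta(\rho/N)|$ and $\int|\hat g|\gtrsim N$. Thus $|\hat g|\gtrsim1$ on a set of measure $\gtrsim N$, and

$$\int_0^\infty\hat g(\rho)^2\rho^D\,d\rho\asymp\int_0^\infty\hat g(\rho)^4\rho^D\,d\rho\asymp s^d. \tag{5}$$

We define

$$\hat h_i(\xi)=Q_i(\xi)\,|\xi|^{-2k}\,\hat g(|\xi|)^2,\qquad i=1,2.$$

The function $\rho^{-2k}\hat g(\rho)^2$ is even, entire, and $O(e^{|\operatorname{Im}\rho|})$. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$ in $\mathbb C^d$, the Paley–Wiener–Schwartz theorem shows that $h_i$ is supported in $B^d$. It is smooth and belongs to $U(A)^\perp$. By (5),

$$\|h_i\|_2^2\asymp s^d\!\int Q_i^2,\qquad \|\partial^\beta h_i\|_2\lesssim s^{|\beta|}\|h_i\|_2,\qquad h_i(0)\asymp s^d\!\int Q_i .$$

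Fourier inversion in polar coordinates gives

$$\partial^\beta h_i(x)=c\int Q_i(\theta)\theta^\beta F(\theta\cdot x)\,d\theta,\qquad \hat F(\rho)=(\sqrt{-1}\,\rho)^{|\beta|}|\rho|^D\hat g(\rho)^2 .$$

Here $F$ is the convolution of $(\delta_0-\mu)*(\delta_0-\mu)$ with $N^{|\beta|+d}F_0(N\,\cdot)$, where $F_0(t)=O((1+t^2)^{-1})$ is a fixed function. By Minkowski's inequality on $B^d$,

$$\|\partial^\beta h_i\|_p\lesssim s^{|\beta|+d-1/p}\int Q_i .$$

Together with (4), this yields (2) and $\|\nabla h_2\|_\infty\lesssim s^{d+1}$. Hence (3) also holds.

Lemma 1 is proved.

## 3. Random Sets of Directions

In this section, $d\ge3$ and

$$\alpha=\frac12+\frac1{2D},\qquad \Theta=\{1\}\times[-2,2]^D .$$

Fix a real even function $\psi\in C_0^\infty(-1,1)$ such that $\hat\psi(\tau)=O(|\tau|^d)$ at zero and $\hat\psi(\tau)\ne0$ for $0<|\tau|\le2$. The derivative of order $2d$ of a nonnegative even bump supported in $(-1/2,1/2)$ will do. Let $\|g\|_*^2=\|g\|_2^2+\|g'\|_2^2$, and put

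$$P_\theta h(t)=\int\psi(t-\theta\cdot x)\,dh(x),\qquad \eta_A(h)^2=\frac1n\sum_{\theta\in A}\|P_\theta h\|_*^2 .$$

For any $1$-separated numbers $t_i$, we have

$$\|P_\theta h\|_*\lesssim\|h\|_1,\qquad \sum_i|P_\theta h(t_i)|\lesssim\|h\|_1,\qquad \sum_i|g(t_i)|^2\lesssim\|g\|_*^2. \tag{6}$$

Let $d\theta$ be the normalized Lebesgue measure on $\Theta$, and let $\Gamma=\{\xi:\max_i|\xi_i|\le2|\xi_1|\}$. Plancherel's theorem and the substitution $\xi=\tau\theta$ give

$$\mathcal B(h,u):=\int_\Theta\langle P_\theta h,P_\theta u\rangle\,d\theta=c\int_\Gamma\frac{\hat\psi(\xi_1)^2}{|\xi_1|^D}\,\hat h\,\overline{\hat u}\,d\xi,\qquad \int_\Theta\|P_\theta u\|_*^2\,d\theta\lesssim\|u\|_2^2, \tag{7}$$

where $\langle\cdot,\cdot\rangle$ is the ordinary $L_2$ inner product.

**Proposition 1.** *Fix a natural number $b$. There is a set $A\subset\Theta$ with $|A|\le3n$ and with $\lessapprox1$ points in every cube of side $1/s$ such that*

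$$|\mathcal B(h,u)|\lessapprox\eta_A(h)\|u\|_2+\|h\|_1\Big(n^{-\alpha}\|u\|_1^{2\alpha-1}\|u\|_2^{2-2\alpha}+n^{-1}\|u\|_1\Big)$$

*for all real $h\in L_1$ and $u\in L_2$ supported in $B_{3n^b}$.*

We first make the problem finite. Let $X=n^{-1}\mathbb Z^d\cap B_{4n^b}$, and let $\mathcal M$ be the set of real measures on $X$ of variation at most one. Divide $\Theta$ into $n^{(b+1)D}$ equal cubes. Let $\Omega$ be the set of their centers, with the uniform probability measure $\sigma$. Put

$$\eta(h)^2=\int\|P_\theta h\|_*^2\,d\sigma.$$

It suffices to obtain the inequality

$$\Big|\int\langle P_\theta h,P_\theta u\rangle\,d\sigma\Big|\lessapprox\eta_A(h)\eta(u)+n^{-\alpha}\eta(u)^{2-2\alpha}+\frac1n,\qquad h,u\in\mathcal M. \tag{8}$$

Indeed, normalize the functions in Proposition 1 by $\|h\|_1=\|u\|_1=1$. Moving their masses to the nearest points of $X$, and $\theta$ to the nearest point of $\Omega$, changes $P_\theta h$ and $P_\theta u$ by $O(1/n)$ in the norm $\|\cdot\|_*$. In particular, by (7), the discretized measure has $\eta\lesssim\|u\|_2+1/n$. All resulting errors are absorbed by the last term of (8).

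A *$\nu$-sample* is a random subset of $\Omega$ containing each point independently with probability $\nu/|\Omega|$.

Let $\mathcal M_j$ be the set of measures $2^{-j}\sum_{i=1}^{2^j}e_i\delta_{x_i}$ with $e_i\in\{0,\pm1\}$ and $x_i\in X$. Then $\log|\mathcal M_j|\lesssim2^j\log n$. By Maurey's method (item 3 of the Appendix), for each $u\in\mathcal M$ and $j\ge0$, there is $u_j\in\mathcal M_j$ such that

$$\max_{\theta\in\Omega}\|P_\theta(u-u_j)\|_*\le\varepsilon_j:=(c_0\,2^{-j}\log n)^{1/2}. \tag{9}$$

For large $n$, we also have $\|P_\theta u\|_*\le\varepsilon_0$ for all $u\in\mathcal M$.

The next lemma is a form of the restricted isometry property (cf. [19]).

**Lemma 2.** *Let $A$ be an $n$-sample or a $2n$-sample. With probability at least $1-1/n$, we have $|A|\le3n$ and, for all $h\in\mathcal M$,*

$$\eta(h)\lessapprox\eta_A(h)+n^{-1/2},\qquad \eta_A(h)\lessapprox\eta(h)+n^{-1/2}.$$

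**Proof.** For $j\le\lceil\log_2n\rceil$ and $v\in\mathcal M_j$, let $Z_j(v)=\{\theta:\|P_\theta v\|_*>2\varepsilon_j\}$. Apply (A.1) to $\Omega$ and to all these sets, and take the union bound. With the required probability, $|A|\le3n$, and each of the numbers $\sigma(Z_j(v))$ and $|A\cap Z_j(v)|/n$ is at most a constant times the other plus $c2^j\log n/n$. By (9),

$$\{\theta:\|P_\theta h\|_*>3\varepsilon_j\}\subset Z_j(h_j)\subset\{\theta:\|P_\theta h\|_*>\varepsilon_j\}.$$

Multiply the resulting inequalities for these level sets by $\varepsilon_j^2$ and sum over $j$. This gives $\eta(h)^2\lesssim\eta_A(h)^2+n^{-1}\log^3n$, and the same inequality with $\eta$ and $\eta_A$ interchanged.

Lemma 2 is proved.

We now construct a cubature formula for several pencils of hyperplanes at once. The exponent $\alpha$ and the use of partitions with few crossings come from geometric discrepancy; Makovoz [14] used related ideas for neural networks. Here every pencil has its own partition, while all pencils share the same nodes.

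**Lemma 3.** *Fix $Y\subset X$, $z\in\mathbb R$, and sets $\Omega_y\subset\Omega$ for $y\in Y$. Put*

$$Y_\theta=\{y:\theta\in\Omega_y\},\qquad M=\sum_y\sigma(\Omega_y),\qquad v_h(y,\theta)=P_\theta h(\theta\cdot y+z).$$

*Assume that, for every $\theta$, the numbers $\theta\cdot y$, $y\in Y_\theta$, are $1$-separated and $|Y_\theta|\le J$, where $J\ge1$. Fix weights with $|w(y,\theta)|\le1$. With probability at least $1-1/n$, an $n$-sample $A$ satisfies*

$$\Big|\int\sum_{y\in Y_\theta}wv_h\,d\sigma\Big|\lessapprox\frac1n\sum_{\theta\in A}\sum_{y\in Y_\theta}|v_h|+n^{-\alpha}M^{1-\alpha}(J|Y|)^{\alpha-1/2}+\frac1n \tag{10}$$

*for all $h\in\mathcal M$. The constants do not depend on $Y,z,\Omega_y,J,w$.*

**Proof.** Put $l=\lceil\log_2n\rceil$ and $\nu=n/l$. We may assume that $A$ contains independent $\nu$-samples $A_1,\dots,A_l$. Let $\ell=c_1\log n$ and $\Lambda=c_2\ell$, where $c_1,c_2$ are large, and let

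$$t=\lceil\Lambda J|\Omega|/\nu\rceil .$$

If $|\Omega_y|>t$, divide $\Omega_y$ into cells of cardinality between $t$ and $2t$ by the partition theorem (item 1 of the Appendix).

For real functions $v$ on $\{(y,\theta):\theta\in\Omega_y\}$, put

$$Sv(\theta)=\sum_{y\in Y_\theta}wv,\qquad \|v\|_w^2=\int\Big((Sv)^2+\sum_{y\in Y_\theta}v^2\Big)d\sigma .$$

This is a Hilbert norm. Let $V$ consist of the functions $v$ such that $v(y,\cdot)$ is constant on each cell of $\Omega_y$ if $|\Omega_y|>t$, and vanishes otherwise. For $v\in V$, we have $\sum_{y\in Y_\theta}v^2\le|\Omega|t^{-1}\|v\|_w^2$. Consequently,

$$\max|v|,\ \max|Sv|\le(\nu/\Lambda)^{1/2}\|v\|_w,\qquad v\in V. \tag{11}$$

For $x\in X$, write $v_x=v_{\delta_x}=\psi(\theta\cdot(y-x)+z)$. Let $\bar v_x\in V$ take, on each cell, a value of $v_x$ of least modulus on this cell. Then $|v_x-\bar v_x|\le2|v_x|$. By the separation assumption, for each $\theta$, this difference is nonzero for at most two points $y$.

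The oscillation of $v_x(y,\cdot)$ on a cell is at most the integral of $|\psi'(\tau)|$ over those $\tau$ for which the hyperplane $\theta\cdot(y-x)+z=\tau$ separates points of the cell. Hence the sum of the oscillations over the cells of $\Omega_y$ is $\lesssim(|\Omega_y|/t)^{1-1/D}$. The same holds for the sum of their squares. Thus,

$$\|v_x-\bar v_x\|_w^2\lesssim\sum_y\frac t{|\Omega|}\Big(\frac{|\Omega_y|}t\Big)^{1-1/D}\le M^{1-1/D}\Big(\frac{t|Y|}{|\Omega|}\Big)^{1/D}=:\Delta^2 .$$

For the sets with $|\Omega_y|\le t$, the first estimate follows from the boundedness of $\psi$. The second estimate is Hölder's inequality.

Let $\Pi$ be the orthogonal projector onto $V$. Since $v_x-\Pi v_x=(I-\Pi)(v_x-\bar v_x)$, it follows from (11) that

$$\|v_x-\Pi v_x\|_w\lesssim\Delta,\qquad \max|S(v_x-\Pi v_x)|\lesssim1+(\nu/\Lambda)^{1/2}\Delta. \tag{12}$$

Consider the random functional

$$\mathcal L(v)=\int Sv\,d\sigma-\frac1\nu\sum_{\theta\in A_1}Sv(\theta).$$

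By (A.1) and (12), for each $x$, with probability at least $1-2e^{-\ell}$,

$$|\mathcal L(v_x-\Pi v_x)|\lesssim\Delta(\ell/\nu)^{1/2}+\ell/\nu=:\epsilon. \tag{13}$$

Let $\phi\in V$ represent the restriction of $\mathcal L$ to $V$. Then, for every $v$,

$$\mathcal L(\Pi v)=\langle\phi,v\rangle_w=\int\sum_{y\in Y_\theta}w'v\,d\sigma,\qquad w'=\phi+wS\phi .$$

For fixed $(y,\theta)$, we have $w'(y,\theta)=\mathcal L(e)$, where $e\in V$ is the nonrandom element representing the functional $v\mapsto v(y,\theta)+w(y,\theta)Sv(\theta)$. By (11),

$$\|e\|_w\le2(\nu/\Lambda)^{1/2},\qquad \max|Se|\le2\nu/\Lambda.$$

Hence, by (A.1), with probability at least $1-2e^{-\ell}$,

$$|w'(y,\theta)|\le c\big((\ell/\Lambda)^{1/2}+\ell/\Lambda\big)\le\tfrac12. \tag{14}$$

The number of conditions (13) and (14) is bounded by a power of $n$. For large $c_1$, they all hold with probability at least $1-n^{-2}$. In this case, for every $h\in\mathcal M$,

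$$\int\sum_{y\in Y_\theta}wv_h\,d\sigma=\frac1\nu\sum_{\theta\in A_1}\sum_{y\in Y_\theta}wv_h+\int\sum_{y\in Y_\theta}w'v_h\,d\sigma+O(\epsilon).$$

Conditionally on $A_1$, repeat the argument with the weights $2w'$ and the sample $A_2$, and continue in this way. The errors form a geometric progression. After $l$ steps, the remaining weights are at most $1/n$ in modulus, so their contribution is $O(1/n)$ by (6). Finally,

$$\epsilon\lessapprox n^{-\alpha}M^{1-\alpha}(J|Y|)^{\alpha-1/2}+1/n.$$

Lemma 3 is proved.

**Proof of Proposition 1.** We decompose $P_\theta u$ into functions from small families, using an idea from the proofs of the restricted isometry property (see [7]). For $u\in\mathcal M$, put

$$\Omega^j=\{\theta:\|P_\theta u_i\|_*>2\varepsilon_i\text{ for some }i\le j\},\qquad G_j(\theta,\cdot)=1_{\Omega^j}P_\theta u_j-1_{\Omega^{j-1}}P_\theta u_{j-1}.$$

Here $\Omega^0=\varnothing$, and $G_j$ is defined for $1\le j\le j^*=\lceil2\log_2n\rceil$.

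On $\Omega^j$, we have $\|P_\theta u\|_*>\varepsilon_j$. Considering $\Omega^{j-1}$ and $\Omega^j\setminus\Omega^{j-1}$ separately, we obtain from (9) that

$$\|G_j(\theta,\cdot)\|_*\le6\min\{\varepsilon_j,\|P_\theta u\|_*\},\qquad \Big\|P_\theta u-\sum_jG_j(\theta,\cdot)\Big\|_*\le3\varepsilon_{j^*}\lessapprox\frac1n. \tag{15}$$

It is therefore enough to bound each integral $\int\langle P_\theta h,G_j(\theta,\cdot)\rangle\,d\sigma$ by the right-hand side of (8).

The function $G_j$ is determined by $u_0,\dots,u_j$. Thus, as $u$ varies, it runs over a family $\mathcal F_j$ with $\log|\mathcal F_j|\lesssim2^j\log n$. For each $G\in\mathcal F_j$, fix a set $Y\subset X$ with $|Y|\le2^{j+1}$ such that $G(\theta,\cdot)$ is supported within distance $1$ of $\{\theta\cdot y:y\in Y\}$.

For each $\theta$, choose a maximal subset of $Y$ with $1$-separated projections. Assign every point of the support of $G(\theta,\cdot)$ to a chosen $y$ with the nearest projection. Put $w_z(y,\theta)=G(\theta,\theta\cdot y+z)$ if $\theta\cdot y+z$ is assigned to $y$, and $w_z(y,\theta)=0$ otherwise. Then

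$$\langle P_\theta h,G(\theta,\cdot)\rangle=\int_{-2}^2\sum_yw_z(y,\theta)P_\theta h(\theta\cdot y+z)\,dz,\qquad \sum_yw_z(y,\theta)^2\lesssim\|G(\theta,\cdot)\|_*^2. \tag{16}$$

By (6), the terms with $|w_z|\le1/n$ contribute $O(1/n)$. We divide the other terms into $O(\log n)$ groups indexed by the dyadic numbers $g$ with $1/n\le g\lesssim\varepsilon_0$. The group $g$ is given by

$$\Omega_y=\{\theta:g/2<|w_z(y,\theta)|\le g\}.$$

Lemma 3 applies to each nonempty group, with $w=w_z/g$ and $J=\max|Y_\theta|$. If $G$ arises from $u$, then (15) and (16) give

$$g^2J\lesssim\varepsilon_j^2,\qquad g^2J|Y|\lessapprox1,\qquad g^2M\lesssim\eta(u)^2. \tag{17}$$

We next find one set $A$ that serves all the groups. For given $(G,z,g)$, call a set $A'\subset\Omega$ *good* if it satisfies the conclusions of Lemmas 2 and 3 and

$$\frac1n\sum_{\theta\in A'}|Y_\theta|\le4M .$$

By these lemmas and Markov's inequality, an $n$-sample is good with probability at least $1/2$.

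Let $A$ be a $2n$-sample, and let $k(G,z,g)$ be the minimum of $|A'\setminus A|$ over the good sets $A'$. For an empty group, put $k=0$. This quantity is Borel measurable in $z$, and (A.2) gives $\mathbb E\,2^{k(G,z,g)}\le2$. By Jensen's inequality, the same bound holds with $k$ replaced by its mean value over $z\in[-2,2]$. Markov's inequality and the union bound now show that, with probability tending to one,

$$\int_{-2}^2k(G,z,g)\,dz\lesssim2^j\log n\qquad\text{for all } j,\ G\in\mathcal F_j,\ g. \tag{18}$$

Every cube of side $1/s$ has $\sigma$-measure $O(1/n)$. Hence, by (A.1), we can fix a set $A$ that satisfies (18), the conclusions of Lemma 2, and the condition on cubes in Proposition 1.

Take a good set $A'$ with $|A'\setminus A|=k=k(G,z,g)$. Applying Lemma 2 to $A'$ and then to $A$, we get $\eta_{A'}(h)\lessapprox\eta_A(h)+n^{-1/2}$. We use the Cauchy–Schwarz inequality and (6) separately on $A'\cap A$ and on $A'\setminus A$:

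$$\begin{aligned}\frac gn\sum_{\theta\in A'}\sum_{y\in Y_\theta}|v_h|&\lesssim g\sqrt M\,\eta_A(h)+g\min\big\{\sqrt M,\sqrt{kJ/n}\big\}\,\eta_{A'}(h)\\&\lessapprox\eta(u)\eta_A(h)+\frac{\varepsilon_j\sqrt k}n .\end{aligned}$$

Furthermore, by (17),

$$g\,M^{1-\alpha}(J|Y|)^{\alpha-1/2}=(g^2M)^{1-\alpha}(g^2J|Y|)^{\alpha-1/2}\lessapprox\eta(u)^{2-2\alpha}.$$

Insert these estimates into inequality (10) for $A'$, multiplied by $g$, and integrate over $z$. By (18), $\varepsilon_j\int_{-2}^2\sqrt k\,dz\lessapprox1$. Summation over $g$ and $j$ gives (8).

Proposition 1 is proved.

## 4. An Inequality on the Annihilator

Fix a real radial Schwartz function $\varphi$ such that $\hat\varphi$ is supported in $\{1/2\le|\xi|\le2\}$ and $\sum_{j\in\mathbb Z}\hat\varphi(2^{-j}\xi)^2=1$ for $\xi\ne0$.

**Lemma 4.** *Let $1\le p<\min\{q,2\}$, let $b$ be a natural number, and put*

$$\kappa=\frac dD\Big(\frac1p-\frac12\Big),\qquad \lambda=\min\Big\{\frac1p-\frac1q,\ \kappa\Big\}.$$

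*There is a set $A$ with $|A|\le3dn$ such that, for $s\le R\le n^b$ and every $h\in U(A)^\perp$ supported in $B_R$,*

$$\|\varphi*h\|_q\lessapprox n^{-\lambda}(R/s)^{d/p'}\|h\|_p. \tag{19}$$

*For $d=2$, this holds without logarithms for the directions $a_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$, $1\le j\le n$.*

**Proof.** Let $\|h\|_p=1$. By Young's inequality and the decay of $\varphi$, the $L_q$-norm of $\varphi*h$ outside $B_{2R}$ is $O(1/n)$. It remains to estimate the norm on $B_{2R}$.

*The case $d=2$.* Fourier inversion gives

$$\varphi(x)=\frac1\pi\int_0^\pi\omega(x_1\cos t+x_2\sin t)\,dt,$$

where $\hat\omega$ is smooth and supported in $\{1/2\le|\rho|\le2\}$. The variation of the integrand is at most $2\|\omega'\|_1$ for every $x$. Therefore, the kernel

$$K(x)=\varphi(x)-\frac1n\sum_j\omega(a_j\cdot x)$$

satisfies

$$\|K\|_\infty\lesssim1/n,\qquad \varphi*h=K*h\quad\text{for all }h\in U(A)^\perp. \tag{20}$$

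Let $K_R=K\zeta(\cdot/R)$, where $\zeta\in C_0^\infty(\mathbb R^2)$ equals one on $B_3$. Then $\varphi*h=K_R*h$ on $B_{2R}$.

The Fourier transform of $K-\varphi$ is a measure with linear density $O(1/n)$ on the segments $\{\rho a_j:1/2\le|\rho|\le2\}$. Since $R\ge n$, its mass in any disk of radius $1/R$ is $O(1/(nR))$. Hence $\|\hat K_R\|_\infty\lesssim R/n$. By the Riesz–Thorin theorem,

$$\|\varphi*h\|_{p'}\lesssim n^{-(2/p-1)}(R/n)^{2/p'}.$$

This is (19) for $q=p'$. For $q>p'$, we use Nikol'skii's inequality. For $p<q<p'$, we use Hölder's inequality and the bound $\|\varphi*h\|_p\lesssim1$.

*The case $d\ge3$.* Write $\varphi=\varphi^1+\dots+\varphi^d$, where $\hat\varphi^i$ is real, even, smooth, and supported in the part of the annulus on which $\max_j|\xi_j|\le2|\xi_i|$. Let $A^1$ be the set from Proposition 1. Let $A$ be the union of its $d$ images under the interchange of the first and $i$th coordinates. By symmetry, it suffices to estimate $H=\varphi^1*h$.

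First let $f\in L_2$ be supported in $B_R$. For fixed $\tau\neq0$, a cube of side $1/R$ contains $\lessapprox(1+1/|\tau|)^D$ of the points $\tau\theta$, $\theta\in A^1$. Applying (A.3) to $\hat f(\tau,\cdot)$, we get

$$\eta_{A^1}(f)^2=\frac cn\sum_{\theta\in A^1}\int(1+\tau^2)\hat\psi(\tau)^2|\hat f(\tau\theta)|^2\,d\tau\lessapprox Q^2\|f\|_2^2,\qquad Q=(R/s)^{D/2}. \tag{21}$$

By (7), there is a real Schwartz function $\chi$ such that $\langle H,v\rangle=\mathcal B(h,\chi*v)$. Let $E\subset B_{2R}$ have measure $m\le n$. Take $v=1_E\operatorname{sgn}H$ and $u=\chi*v$. Then $\|u\|_1\lesssim m$ and $\|u\|_2\lesssim\sqrt m$. The $L_1$-norm of $u$ outside $B_{3R}$ is $O(m/n)$.

For $t>0$, write $h=h'+h''$, where $h'=h1_{\{|h|>t\}}$. We have $\|h'\|_1\le t^{1-p}$ and $\|h''\|_2\le t^{1-p/2}$. Since $h\in U(A)^\perp$, we also have $\eta_{A^1}(h')=\eta_{A^1}(h'')$.

We estimate $\mathcal B(h'',u)$ by (7). For $\mathcal B(h',u)$, we use Proposition 1 and (21), and estimate the tail of $u$ by (6). This gives

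$$\int_E|H|\lessapprox Q\sqrt m\,t^{1-p/2}+(m/n)^\alpha t^{1-p}.$$

Choose $t$ so that the two terms are equal. Since $\alpha(2/p-1)=\kappa$, we obtain

$$\int_E|H|\lessapprox Q^{2/p'}m^{1/p'}\min\{1,m/n\}^{\kappa}.$$

For $m>n$, this inequality follows directly from $\|H\|_p\lesssim1$. The same argument with $v=\pm\delta_y$ and $m=1$ gives $|H(y)|\lessapprox Q^{2/p'}n^{-\kappa}$ on $B_{2R}$.

Since $\lambda\le\kappa$ and $\lambda\le1/p-1/q$, the decreasing rearrangement of $H$ on $B_{2R}$ satisfies

$$H^*(m)\lessapprox(R/s)^{D/p'}n^{-\lambda}(1+m)^{-1/q}.$$

The volume of $B_{2R}$ is bounded by a power of $n$, so integration yields (19).

Lemma 4 is proved.

## 5. Proofs of Theorems 1–3

By the Hahn–Banach theorem, the distance from $f$ to $U(A)$ in $L_q(B^d)$ is

$$\sup\big\{\langle f,h\rangle:\ h\in U(A)^\perp,\ \operatorname{supp}h\subset B^d,\ \|h\|_{q'}\le1\big\}. \tag{22}$$

For $q=\infty$, the function $f$ is continuous and $h$ runs over measures.

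For a given $A$, the error of optimal recovery lies between

$$\sup\big\{\|h\|_q:\ h\in\mathring W_p^r\cap U(A)^\perp\big\} \tag{23}$$

and twice this number. Indeed, $h$ and $-h$ have the same projections, and $\Psi$ can be chosen to return an element of the class consistent with the data.

**Lower bounds.** Let $|A|\le n$, and take $h_1,h_2$ from Lemma 1. By (2), both $\|h_1\|_q$ and the distance from $h_1$ to $U(A)$ are at least

$$\|h_1\|_2^2/\|h_1\|_{q'}\gtrsim s^{1-1/q}.$$

The Sobolev norm of $h_1$ is $\lesssim s^{r+1-1/p}$. Hence both $E_n$ and $T_n$ are $\gtrsim s^{-r+1/p-1/q}$.

For $p\le2$, relations (3) show that the Sobolev norm of $h_2$ is $\lesssim s^{r+d/2}$, whereas $\|h_2\|_q\gtrsim s^{d-d/q}$. Thus $T_n\gtrsim s^{-r+d(1/2-1/q)}$.

For $q\ge2$, take a nonnegative bump $f\in W_p^r$ of height $\asymp s^{-r+d/p}$ on the ball $|x|\le c/s$. Then $\langle f,h_2\rangle\gtrsim s^{-r+d/p}$ and $\|h_2\|_{q'}\lesssim s^{d/2}$. Thus $E_n\gtrsim s^{-r+d(1/p-1/2)}$.

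**Upper bounds.** Let $p,q,r$ first be as in Theorem 2. Take $A$ from Lemma 4 and put $k=\lfloor s\rfloor$. For $d\ge3$, add to $A$ the set $\{1\}\times\{1,\dots,k\}^D$. Then $|A|\lesssim n$, and $U(A)$ contains all polynomials of degree less than $k$ (item 5 of the Appendix).

Write $\varphi_N=N^d\varphi(N\,\cdot)$, where $N$ runs over the powers of two. Choose such a number $N_0$ with $k/24<N_0\le k/12$. Let $\Phi$ be the Schwartz function with $\hat\Phi=1-\sum_{N>N_0}\hat\varphi_N^2$.

The spectrum of $\Phi$ lies in $B_{2N_0}$. By Bernstein's inequality, $\Phi(y-\cdot)$ differs on $B^d$ from its Taylor polynomial of degree $k-1$ by at most

$$\|\Phi\|_\infty(2N_0)^k/k!\lesssim s^d2^{-k}.$$

Hence $\|\Phi*h\|_\infty\lesssim s^d2^{-k}\|h\|_1$ for every $h\in U(A)^\perp$ supported in $B^d$.

The annihilator is invariant under dilations and convolutions. For $N_0<N\le n^b/2$, apply Lemma 4 to $h(\cdot/N)$ with $R=\max\{2N,s\}$. We get

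$$\|\varphi_N*h\|_q\lessapprox N^{d(1/p-1/q)}n^{-\lambda}(N/s)^{d/p'}\|h\|_p .$$

For $p=1$, this extends to measures by mollification. For larger $N$, we use Young's inequality $\|\varphi_N*h\|_q\lesssim N^{d(1/p-1/q)}\|h\|_p$. Note that

$$r>d(1-1/q)=d(1/p-1/q)+d/p',\qquad d(1/p-1/q)-D\lambda=\gamma^* .$$

Taking $b$ large and summing the geometric progressions, we arrive at

$$\|\Phi*h\|_\infty+\sum_{N>N_0}N^{-r}\|\varphi_N*h\|_q\lessapprox s^{-r+\gamma^*}\|h\|_p, \tag{24}$$

with no logarithm for $d=2$.

Let $h\in\mathring W_p^r\cap U(A)^\perp$. Its derivatives of order $r$ also belong to $U(A)^\perp$, and

$$h=\Phi*h+\sum_{N>N_0}\varphi_N*\varphi_N*h,\qquad \|\varphi_N*\varphi_N*h\|_q\lesssim N^{-r}\sum_{|\beta|=r}\|\varphi_N*\partial^\beta h\|_q .$$

Taking norms on $B^d$ and applying (24) to $h$ and $\partial^\beta h$, we get $\|h\|_q\lessapprox s^{-r+\gamma^*}$. In view of (23), this proves Theorem 2. For $d\ge3$, the constant factor in the number of directions does not affect the order.

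Now let $p,q,r$ be as in Theorem 1. Then $(q',p',r)$ satisfies the conditions of Theorem 2, and the corresponding $\gamma^*$ equals $\gamma$. Extend $f\in W_p^r$ to a function supported in $B_2$ with bounded Sobolev norm. Then $\|f\|_1\lesssim1$ and $\|\varphi_N*f\|_p\lesssim N^{-r}$. For $h$ as in (22), inequality (24) gives

$$|\langle f,h\rangle|\le\|f\|_1\|\Phi*h\|_\infty+\sum_{N>N_0}\|\varphi_N*f\|_p\|\varphi_N*h\|_{p'}\lessapprox s^{-r+\gamma}.$$

This proves Theorem 1.

Finally, let $h$ be as in Theorem 3. The measures $\partial_1h$ and $\partial_2h$ belong to $U(A)^\perp$. By (20) and dilation, for every $N>0$,

$$\|\varphi_N*\varphi_N*h\|_\infty\lesssim N^{-1}\|\varphi_N*\nabla h\|_\infty\lesssim\frac Nn\operatorname{Var}h .$$

Inequality (A.4) now gives $\|h\|_2^2\lesssim n^{-1}(\operatorname{Var}h)^2$.

Suppose that $\tilde f$ has the least variation among the functions supported in $B^2$ with the same projections as $f$. Then $\operatorname{Var}(f-\tilde f)\le2\operatorname{Var}f$, and the upper bound for recovery follows. For arbitrary directions, the lower bound is given by $h_1$, since $\operatorname{Var}h_1\lesssim n$ and $\|h_1\|_2\asymp n^{1/2}$.

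Theorems 1–3 are proved.

## 6. Appendix

We state the known results used above. For completeness, items 3 and 4 are given with proofs.

**Partitions and Random Subsets.**

1. *The partition theorem* (Matoušek [16]). Let $P\subset\mathbb R^D$, $D\ge2$, be finite, and let $t$ be an integer with $2\le t<|P|$. Then $P$ can be divided into classes $C$ with $t\le|C|<2t$ so that, for every hyperplane, at most $c(D)(|P|/t)^{1-1/D}$ classes have points strictly on both sides of it.

2. *Bernstein's probability inequality* (see [2]). For a $\nu$-sample $A$ and a real function $F$ on $\Omega$, with probability at least $1-2e^{-\ell}$,

$$\Big|\int F\,d\sigma-\frac1\nu\sum_{\theta\in A}F(\theta)\Big|\le c\Big(\sqrt{\frac\ell\nu}\,\|F\|_{L_2(\sigma)}+\frac\ell\nu\max|F|\Big). \tag{A.1}$$

For $F=1_Z$, it follows that each of the numbers $\sigma(Z)$ and $|A\cap Z|/\nu$ is at most twice the other plus $c\ell/\nu$.

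3. *Maurey's method.* A measure $u\in\mathcal M$ is the expectation of a random measure $e\delta_x$ with $e\in\{0,\pm1\}$. Let $u_j$ be the average of $2^j$ independent copies. Then $\mathbb E\|P_\theta(u-u_j)\|_*\le2^{-j/2}\|\psi\|_*$, and changing one copy changes this norm by at most $2^{1-j}\|\psi\|_*$. The bounded differences inequality [2] and the union bound over $\Omega$ give (9) with positive probability.

4. *The two-point inequality* (a version of Talagrand's inequality [20]). Let $\mathcal G$ be a nonempty family of subsets of a finite set, and put $k(A)=\min_{A'\in\mathcal G}|A'\setminus A|$. Let the random sets $A'$ and $A$ contain each point independently with probabilities $\tau$ and $2\tau$, respectively, where $0<\tau\le1/2$. Then

$$\mathbb E\,2^{k(A)}\le1/\mathbb P(A'\in\mathcal G). \tag{A.2}$$

To see this, add to $\mathcal G$ all supersets of its members, which does not change $k$, and use induction on the number of points. Fix a point. Let $g_0\le g_1$ be the probabilities of the sections of $\mathcal G$ without and with this point, and let $k_0,k_1$ be the corresponding functions. We have $k=k_1$ if $A$ contains the point, and $k=\min\{k_0,k_1+1\}$ otherwise. With $x=g_0/g_1$, it remains to check that

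$$\big(2\tau+(1-2\tau)\min\{1/x,2\}\big)\big(\tau+(1-\tau)x\big)\le1 .$$

The left-hand side increases on $[0,1/2]$ and is convex on $[1/2,1]$. It equals $1-\tau^2$ at $x=1/2$ and $1$ at $x=1$.

**Polynomials and Function Spaces.**

5. The powers $(a\cdot x)^j$, $a\in A$, span the homogeneous polynomials of degree $j$ if no nonzero homogeneous polynomial of degree $j$ vanishes on $A$ (see [18]). This condition holds for $j<k$ on the set $\{1\}\times\{1,\dots,k\}^D$, and on any $k$ pairwise nonparallel vectors in the plane.

6. *The Plancherel–Pólya inequality.* Let $F\in L_2(\mathbb R^D)$ have spectrum in $[-R,R]^D$, and let every cube of side $1/R$ contain at most $K$ of the points $\xi_i$. Then

$$\sum_i|F(\xi_i)|^2\le cKR^D\|F\|_2^2. \tag{A.3}$$

7. *The improved Sobolev inequality* [4, 10]. For compactly supported $h\in BV(\mathbb R^2)$,

$$\|h\|_2^2\le c\operatorname{Var}h\ \|h\|_{\dot B^{-1}_{\infty,\infty}},\qquad \|h\|_{\dot B^{-1}_{\infty,\infty}}\asymp\sup_{N\in2^{\mathbb Z}}N^{-1}\|\varphi_N*\varphi_N*h\|_\infty. \tag{A.4}$$
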